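# Beyond Small Demands: Incentives and Envy in Allocating Homogeneous Divisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair division model of Caragiannis, Gkatzelis, Psomas and Schoepflin, each of $n$ agents values each of $m$ goods through an arbitrary non-decreasing function of the amount she receives, and values add across goods. Their protocols take the agents' answers at face value. The usual remedy for strategic answers is a large market, in which every demand is small. In this model, however, every agent may want more than half of a good, no matter how many agents there are.

We show that a large population suffices nonetheless. For $C$-Lipschitz valuations and $n\ge \mathrm{poly}(m,1/\epsilon,\log C)$, we give two mechanisms that use a public random seed to select an ex-post feasible lottery. The first always selects a lottery that is exactly ex-ante envy-free and $\epsilon$-Pareto optimal among *all* lotteries. On every profile, with probability at least $1-\epsilon$, no agent can gain by lying to it. The second is truthful for every seed and agrees with the first with probability at least $1-\epsilon$. Both ask polynomially many value queries, though we do not claim polynomial running time.

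We also show that some failure probability is necessary. For every $n\ge 8000$, even with a single good, a mechanism that is truthful and envy-free for every seed misses $10^{-4}$-Pareto optimality with probability at least $1/2$ on some profile. The cause is a monotonicity theorem: under exact truthfulness and envy-freeness, a group of identical agents of any size cannot lose utility when its common valuation rises.

## 1 Introduction

Many resources are homogeneous but are not valued linearly. A computation needs a minimum amount of memory, an event needs at least half of a hall, and a household can use only so much energy. Caragiannis et al. [6] captured such settings by letting an agent's value for a good be any non-decreasing function of the amount she receives. Lotteries are then a source of efficiency as well as fairness, and the central difficulty is to ensure that every realization of a lottery is feasible.

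Their main algorithm queries the agents and returns an envy-free lottery that is approximately Pareto optimal among envy-free lotteries. They single out efficiency among all lotteries as the more demanding goal. Either guarantee, though, refers to the valuations that the agents *report*. We ask whether envy-freeness and near-efficiency among all lotteries can be obtained when agents answer in their own interest.

With few agents, truthfulness, fairness and efficiency are known to conflict [25]. With many agents one hopes that each has little influence, so that she can simply pick her favorite option from a common menu. This reasoning normally assumes that supply grows with the population while individual demands stay bounded. Neither holds here. Every efficient outcome may serve only two of a million agents, and which two can be served together depends on the exact sizes of their pieces.

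### 1.1 Results and Techniques

Throughout, valuations are non-decreasing within a good and additive across goods. We assume no concavity, no bound on demands, no finite set of types and no prior.

In Section 3, we prove a structural lemma that replaces the assumption of small demands. Every feasible lottery can be reproduced, with small loss for most agents, by first cutting the goods into a few lots of equal pieces and then giving each agent a small *probability share* of each lot. The pieces may be large, but no agent's claim on them is.

In Section 4, we prove that exact truthfulness and exact envy-freeness together cause an efficiency loss that does not vanish as $n$ grows (Theorem 2). This holds for one good, and also for two goods with concave valuations. The loss occurs on one of two fixed profiles, so randomizing over such mechanisms does not remove it. The proof rests on the monotonicity theorem for groups (Theorem 3), which assumes no continuity, anonymity or non-bossiness.

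In Section 5, we prove our main positive result (Theorem 7). For $C$-Lipschitz valuations and $n\ge\mathrm{poly}(m,1/\epsilon,\log C)$, the loss drops to $\epsilon$ as soon as *either* truthfulness *or* envy-freeness may fail with probability $\epsilon$ over a public seed. The other property holds for every seed. Efficiency here refers to the lottery that the seed selects.

In Section 6, we remove the Lipschitz assumption (Theorem 8). In exchange, efficiency holds with probability $1-\epsilon$, and $\mathrm{poly}(m,1/\epsilon,\log n)$ randomly chosen agents are exempt from either the incentive guarantee or the envy guarantee.

### 1.2 Related Work

**Homogeneous goods.** For one good, Feige and Tennenholtz [12] give a dominant-strategy mechanism that secures each agent an $n/(2n-1)$ fraction of her fair share, which is optimal. Their benchmark is individual, whereas ours is Pareto efficiency. Aziz et al. [2] study deterministic allocations in the model of [6]. Cole and Tao [7] prove, without incentive constraints, that envy-free and Pareto optimal lotteries exist over very general finite sets of outcomes. See [5, 24] for their complexity.

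**Truthful fair division.** Zhou [25] and, recently, Barman et al. [4] prove impossibility results under exact Pareto optimality. Cole, Gkatzelis and Goel [8] give a truthful constant-factor mechanism, and a second mechanism that approaches efficiency for linear valuations when all equilibrium prices are high. Barberà and Jackson [3] show that strategy-proof exchange stays inefficient in large economies under assumptions that include anonymity and non-bossiness. Dropping those assumptions permits approximately Walrasian mechanisms [9, 19]. Theorem 2 shows that envy-freeness alone restores the impossibility.

**Large markets.** Roberts and Postlewaite [23] and Azevedo and Budish [1] obtain approximate incentives near regular limit economies and against i.i.d. opponents, respectively. Two recent papers are closest to Theorem 7. Nguyen, Teytelboym and Vardi [22] round the distribution of finitely many ordinal types to a random grid. They obtain envy-freeness, asymptotic ordinal efficiency, and truthfulness with high probability, with outcomes that may exceed supply by an amount depending on the largest bundle. Echenique, Erlanson and Vakarova [11] obtain exact feasibility and Pareto optimality, with vanishing envy and vanishing gains from lying, for finitely many types near a limit economy known to the designer. In both papers, individual bundles become negligible relative to supply.

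**Borrowed techniques.** For revenue in digital goods auctions, Goldberg and Hartline [14, 15] showed that truthfulness and envy-freeness conflict, and that a random *consensus* helps if either may fail with small probability. Our pair of mechanisms follows their pattern. We reach consensus by noisy selection and a stability test from differential privacy [10, 21]. We also use artificial prices [16], the grouping of sizes from bin packing [13, 17], and sparsification by sampling [20].

## 2 Preliminaries

There is a set $\mathcal N$ of $n$ agents and one unit of each of $m$ goods. An outcome $x$ is *feasible* if $\sum_i x_{ik}\le1$ for every good $k$. A *lottery* is a distribution over feasible outcomes. Agent $i$ has utility $\sum_k f_{ik}(x_{ik})$, where each $f_{ik}$ is non-decreasing and right-continuous, $f_{ik}(0)=0$, and $\sum_kf_{ik}(1)>0$. Her valuation is *$C$-Lipschitz* if
$$|f_{ik}(x)-f_{ik}(x')|\le C\,|x-x'|\sum_{k'}f_{ik'}(1)\qquad\text{for all }k,x,x'.$$
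A *value query* returns $f_{ik}(x)$. A *cut query* returns the least $x$ at which $f_{ik}(x)$ is at least a given value.

Let $u_i(L_j)$ be the expected utility of agent $i$ for the share of agent $j$ in lottery $L$, and let $u_i(L)=u_i(L_i)$. The lottery is *envy-free* (EF) if $u_i(L_i)\ge u_i(L_j)$ for all $i,j$. It is *$\epsilon$-Pareto optimal* if no lottery $L'$, envy-free or not, has $u_i(L')\ge(1+\epsilon)u_i(L)$ for all $i$ with at least one strict inequality.

A *mechanism* maps reported profiles to lotteries. It is *truthful* if no agent can raise her expected utility by misreporting, whatever the others report. It is EF if its output is always EF for the reported valuations. A *seeded mechanism* draws a seed independently of the reports and runs a mechanism determined by that seed. The seed may be announced in advance.

## 3 Moving Beyond Small Demands

Suppose that half of the agents need $0.51$ of a good and the others need $0.49$. Then one agent of each kind can be served at a time. If the second group needs $0.50$, the two kinds can never be served together. So we cannot round sizes up, or set aside a little of the good as a reserve. What we can do is move a piece to another agent who asked for a slightly smaller one. We now show that this is enough.

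**Normalization.** Let $\ell=1+\lfloor\log_2n\rfloor$. The *default lottery* $L^0$ picks $j\in\{0,\dots,\ell-1\}$ uniformly and splits every good equally among $2^j$ uniformly random agents. In this section and in Sections 5 and 6, we scale each valuation so that $u_i(L^0)=1$. Then $\sum_kf_{ik}(2^{-j})\le \ell n2^{-j}$ for each such $j$. Rounding $x$ up to the nearest of these points gives
$$f_{ik}(x)\le2\ell\max\{1,nx\},\qquad \sum_kf_{ik}(1)\le\ell n. \tag{1}$$

**Cuttings and orders.** Fix $\eta\in(0,1)$, set
$$H=\frac m\eta,\qquad \delta=\frac{\eta}{10m\ell^2},\qquad A=\frac{2H}{\delta^2},\qquad K=\Big\lceil \frac A\delta\Big\rceil,\qquad D=2mK,$$
and assume that $n\ge K$.

A *cutting* $\omega$ specifies $2K$ *lots* for each good. Lot $d$ consists of $N_d\in\{0,\dots,n\}$ pieces of size $s_d\in[0,1]$, and $\sum N_ds_d\le1$ over the lots of each good.

An *order* is a vector $y\in[0,K]^D$ that requests a piece from lot $d$ with probability $y_dN_d/n$. These probabilities must sum to at most $1$ for each good. The orders form a compact, convex, downward closed set $Y_\omega$. The value of order $y$ to agent $i$ is $a_{i\omega}\cdot y$, where $a_{i\omega d}=f_{ik}(s_d)N_d/n$ for a lot $d$ of good $k$. By (1),
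$$0\le a_{i\omega d}\le2\ell. \tag{2}$$

Orders $(y_i)$ *fit* if $\sum_iy_{id}\le n$ for every $d$. For each good, the requested probabilities then form a fractional assignment with capacity $1$ for each agent and $N_d$ for lot $d$. The bipartite assignment polytope is integral, so a lottery realizes fitting orders exactly. Note that an agent claims at most a $K/n$ fraction of any lot.

**Lemma 1.** *For every lottery $L$ there are a set $I$ of at least $(1-\eta)n$ agents and a random cutting $\omega$ with random fitting orders $(y_i)$ such that*
$$\sum_{i\in I}\big(u_i(L)-\mathbb E[a_{i\omega}\cdot y_i]\big)^+\le\eta n .$$

*Proof.* Let $I$ consist of the agents whose expected amount of every good is at most $H/n$. This excludes at most $mn/H=\eta n$ agents. They order nothing and are ignored from now on.

Fix a good, and let $X_i$ be the random piece of agent $i$ under $L$. Call it *large* if $X_i>A/n$ and *small* otherwise. We draw an outcome from $L$ and form lots by trimming its pieces, so the result is a cutting.

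*Large pieces.* Each large piece lies in a range $(2^{-j-1},2^{-j}]$ with $0\le j<\ell$. Order the possible large pieces in range $j$ by decreasing size, breaking ties with independent uniform labels. Split this order into consecutive *classes*, each containing exactly $\delta2^j$ pieces in expectation, except that the last may contain fewer. The classes are fixed before the outcome is drawn.

Each class $c$ other than the last in its range yields a lot. Its size $s_c$ is the infimum of the sizes in the class, and $N_c$ is the realized number of pieces in the class. Thus $\mathbb E N_c=\delta2^j$ and $N_c\le2^{j+1}$. Such a class holds at least $\delta/2$ of the good in expectation, so there are at most $2/\delta\le K$ of these lots.

We offer the lot to the potential owners of the *next* class. Let $q_{ic}$ be the probability that $X_i$ lies in the class after $c$. In every outcome, agent $i$ orders
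$$y_{ic}=\frac{n\,q_{ic}}{\delta2^j}.$$
These orders sum to at most $n$. Markov's inequality gives $q_{ic}\le2^{j+1}H/n$, so $y_{ic}\le2H/\delta\le K$. In every outcome, the total probability that agent $i$ requests from these lots is
$$\sum_c\frac{y_{ic}N_c}{n}\le\frac2\delta\Pr[X_i>A/n]\le\frac{2H}{\delta A}=\delta .$$

Averaged over outcomes, she receives a piece of lot $c$ with probability exactly $q_{ic}$, and $s_c$ is at least every size in the next class. Hence only the value of the first class of each range is lost. By (1), this loss totals at most $\sum_j\delta2^j\cdot2\ell n2^{-j}=2\ell^2\delta n$.

*Small pieces.* Sort the realized small pieces by decreasing size and split them into consecutive blocks of $g=\lceil n/K\rceil$ pieces, the last possibly shorter. Each block but the last yields a lot of $g$ pieces of its smallest size. There are at most $K$ such lots. Every owner of a piece in the next block orders $(1-\delta)n/g\le K$ from this lot, that is, she requests a piece with probability $1-\delta$. These orders fit. Together with her orders of large pieces, each agent requests total probability at most $1$.

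By (1), dropping the first block loses at most $2\ell Ag\le4\ell\delta n$. The factor $1-\delta$ loses at most $\delta\sum_i2\ell(1+nX_i)\le4\ell\delta n$.

These bounds are sums of non-negative bounds on the individual losses. They total at most $10\ell^2\delta n=\eta n/m$ for each good. Padding with empty lots and summing over goods proves the lemma. ∎

**Grids.** Call a finite set $Q\subseteq[0,1]$ containing $0$ *adequate* for a profile if, for every cutting and all fitting orders, rounding the lot sizes down to $Q$ lowers $\sum_ia_{i\omega}\cdot y_i$ by at most $\eta n$.

For $C$-Lipschitz valuations, the multiples of $1/\lceil mC\ell n/\eta\rceil$ form an adequate grid. Indeed, all slopes are at most $C\ell n$ by (1), and each agent receives at most $m$ pieces.

## 4 The Cost of Exact Truthfulness and Envy-Freeness

Lemma 1 suggests that individual influence vanishes in a large population. The next theorem limits what can follow from this.

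**Theorem 2.** *Let $n\ge8000$. Consider either one good with $5$-Lipschitz valuations, or two goods with concave $5$-Lipschitz valuations. There are two profiles such that every truthful and EF mechanism fails to be $10^{-4}$-Pareto optimal on at least one of them. Consequently, a seeded mechanism that is truthful and EF for every seed fails to be $10^{-4}$-Pareto optimal with probability at least $1/2$ on one of them.*

The intuition is as follows. If a single agent's valuation rises pointwise, a truthful mechanism cannot lower her utility, since she could keep her old report. A large group is different: by wanting slightly more, it can raise the implicit price of everything it consumes. We construct an instance in which envy-freeness and near-efficiency force this to happen. We first show that truthfulness and envy-freeness forbid it.

**Theorem 3.** *Let $v\le v'$ pointwise be two valuations, let $G$ be a non-empty set of agents, and fix the reports outside $G$. Suppose that a mechanism is truthful and EF on the profiles in which the members of $G$ report convex combinations of $v$ and $v'$. Then their common utility when all have valuation $v'$ is at least their common utility when all have valuation $v$.*

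*Proof.* Let type $t\in[0,1]$ denote the valuation $v'+t(v-v')$. At a type profile $\mathbf t$ with output $L$, let $U_i(\mathbf t)$ be the utility of $i\in G$. Let $x_i(\mathbf t)$ be the expectation of $v-v'$ on her share $L_i$. Then $-\beta\le x_i\le0$ for some constant $\beta$. Envy-freeness and truthfulness state that
$$U_i(\mathbf t)\ge U_j(\mathbf t)+(t_i-t_j)\,x_j(\mathbf t), \tag{3}$$
$$U_i(s,\mathbf t_{-i})\ge U_i(\mathbf t)+(s-t_i)\,x_i(\mathbf t). \tag{4}$$

Suppose that $\mathbf t$ and $\mathbf t'$ agree outside $S\subseteq G$, and that all their coordinates in $S$ lie in one interval of length $d$. Then
$$|U_i(\mathbf t)-U_j(\mathbf t')|\le(2|S|+1)\beta d\qquad\text{for }i,j\in S. \tag{5}$$
To see this, change one coordinate at a time. By (4), the utility of the agent who moves changes by at most $\beta d$. By (3), any two members of $S$ have utilities within $\beta d$ at each intermediate profile.

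For non-empty $S\subseteq G$ and fixed types outside $S$, let $V(t)$ be the common utility of the members of $S$ when all have type $t$. It is Lipschitz by (5).

*Claim. For all $a_0<b_0$ in $[0,1]$ and all $\theta>0$, there is a choice of types in $[a_0,b_0]$ for $S$ at which some $j\in S$ has*
$$x_j\ge\sigma-\theta,\qquad\text{where }\sigma=\frac{V(b_0)-V(a_0)}{b_0-a_0}.$$

Since $x_j\le0$, the claim for $S=G$ and $[a_0,b_0]=[0,1]$ gives $V(1)\le V(0)$, which is the theorem.

We prove the claim by induction on $|S|$. For one agent it follows from (4). Otherwise, write $S=S'\cup\{r\}$ with $r\notin S'$. Let $b$ maximize $V(t)-(\sigma-\theta)t$ on $[a_0,b_0]$. This function is larger at $b_0$ than at $a_0$, so $b>a_0$, and
$$V(b)-V(a)\ge(\sigma-\theta)(b-a)\qquad\text{for all }a\in[a_0,b]. \tag{6}$$

Let $F(a)$ be the utility of the members of $S'$ when they all have type $a$ and agent $r$ has type $b$. Then $F$ is Lipschitz and $F(b)=V(b)$. The secant slope $\psi(a)=(F(b)-F(a))/(b-a)$ is bounded and locally Lipschitz on $[a_0,b)$. Almost everywhere,
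$$\psi'(a)=\frac{\psi(a)-F'(a)}{b-a}.$$
If $\psi-F'\ge\theta$ held almost everywhere, integration would make $\psi$ unbounded near $b$. So we can fix $a\in(a_0,b)$ at which $F'(a)$ exists and exceeds $\psi(a)-\theta$.

For small $d>0$, apply the induction hypothesis to $S'$ on $[a,a+d]$, with $r$ held at $b$. We obtain $\mathbf s\in[a,a+d]^{S'}$ and $j\in S'$ with $x_j(\mathbf s,b)\ge\psi(a)-2\theta$. By (3) and (5),
$$U_r(\mathbf s,b)\ge F(a)+(b-a)(\psi(a)-2\theta)-O(d)=V(b)-2\theta(b-a)-O(d).$$
Also $U_r(\mathbf s,a)\le V(a)+O(d)$ by (5). Now (4) and (6) give
$$(b-a)\,x_r(\mathbf s,b)\ge U_r(\mathbf s,b)-U_r(\mathbf s,a)\ge(\sigma-3\theta)(b-a)-O(d).$$
The hidden constants depend only on $|S|$ and $\beta$. Hence $x_r(\mathbf s,b)\ge\sigma-4\theta$ for small $d$. As $\theta$ was arbitrary, the claim follows. ∎

*Proof of Theorem 2.* Let $\epsilon=10^{-4}$ and $h=\lfloor n/40\rfloor$, so that $h\ge200$ and $40h\le n\le41h$. Every utility will have the form $\mu+\varphi(z)$, where we call $\mu$ *money* and $z$ the *commodity*.

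- With two goods, set $\mu=10n\,x_1$ and $z=22h\,x_2$.
- With one good, set $\mu=10n\min\{1,(4x-2)^+\}$ and $z=88h\,x$.

Both settings have the following properties.

**(a)** For non-negative targets with $\sum_i\mu_i\le10n$ and $\sum_iz_i\le22h$, some lottery gives each agent utility at least $\mu_i+\varphi_i(z_i)$.

**(b)** Every outcome has $\sum_i\mu_i\le10n$ and $\sum_i(\mu_i+4\min\{z_i,1.1\})\le10n+88h+5$.

With two goods these are immediate, so consider one good. For (a), give each agent $z_i/(88h)$, and give a further $3/4$ to agent $i$ with probability $\mu_i/(10n)$. For (b), let $x$ be the largest piece. Only its owner can have money, so the second sum is at most $\mu(x)+352h(1-x)+4.4$. This expression is maximized at $x=3/4$.

The two profiles differ only in the last of four groups.

| Group | Size | $\varphi(z)$ in the low profile | $\varphi(z)$ in the high profile |
|---|---|---|---|
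| $G_0$ | $n-22h$ | $0$ | $0$ |
| $G_1$ | $h$ | $\min\{z,1\}$ | $\min\{z,1\}$ |
| $G_3$ | $h$ | $3\min\{z,1\}$ | $3\min\{z,1\}$ |
| $G_4$ | $20h$ | $4\min\{z,1\}$ | $4\min\{z,1.1\}$ |

These valuations and their convex combinations are $5$-Lipschitz, and they are concave in the two-good setting. Suppose that a truthful EF mechanism is $\epsilon$-Pareto optimal on both profiles.

*Total utility is almost maximal.* In the low profile, let $z^*$ give one unit to each agent outside $G_0$. In the high profile, let $z^*$ give $1.1$ units to each agent in $G_4$. Put $W^*=10n+\sum_i\varphi_i(z_i^*)$, which equals $10n+84h$ and $10n+88h$, respectively.

Let $u_i$ be the utilities under the mechanism. We have $(1+\epsilon)\sum_iu_i\ge10n$, as otherwise money alone could give everyone more than $(1+\epsilon)u_i$. So some agent has utility above $9$, and hence expected money above $4.6$. By envy-freeness, $u_i>4.6>\varphi_i(z_i^*)$ for all $i$.

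If $(1+\epsilon)\sum_iu_i<W^*$, the non-negative targets $\mu_i=(1+\epsilon)u_i-\varphi_i(z_i^*)$ leave money to spare. Property (a) then contradicts $\epsilon$-Pareto optimality. Therefore
$$\sum_iu_i\ge(1-\epsilon)W^*\ge W^*-0.05h. \tag{7}$$

Let $\bar u_j$ be the common utility in $G_j$, and let $e_j$ be the average of $\mathbb E\min\{z_i,1\}$ over $G_j$. Below, each envy constraint is averaged over the envied group.

*The low profile.* Total utility is at most $10n+80h+he_1+3he_3$, so (7) gives $e_1,e_3\ge0.95$. Envy-freeness gives
$$\bar u_4\ge\bar u_1+3e_1,\qquad \bar u_4\ge\bar u_3+e_3,\qquad \bar u_1\ge\bar u_0.$$
Thus $10n+83.95h\le n\bar u_4-2.85(n-21h)-0.95h$, and so
$$n\bar u_4\ge12.85n+25h .$$

*The high profile.* Property (b) gives $\sum_iu_i+he_3\le10n+88h+5$. By (7), $e_3\le0.05+5/h\le0.1$. Since $4\min\{z,1.1\}-3\min\{z,1\}\le1.4$, envy-freeness gives
$$\bar u_3\ge\bar u_4-1.4,\qquad \bar u_0,\bar u_1\ge\bar u_3-3e_3\ge\bar u_4-1.7 .$$
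Thus $n\bar u_4-1.7(n-20h)\le10n+88h+5$, and so
$$n\bar u_4\le11.7n+55h .$$

Since $1.15n>30h$, group $G_4$ has strictly lower utility in the high profile. This contradicts Theorem 3.

Finally, a seeded mechanism as in the statement fails on one of the two profiles for each seed. Its two failure probabilities therefore sum to at least $1$. ∎

## 5 Approximately Optimal Truthful EF Lotteries

We now show that the loss in Theorem 2 can be made arbitrarily small if either requirement may fail on a small set of seeds.

### 5.1 A failed first attempt

The natural mechanism posts a price per unit of expected amount and gives the agents equal budgets. Suppose that every agent values half of a single good at $1$, values $0.51$ or more at $1.03$, and values less than half at $0$. With a budget worth $1/n$ of the good, everyone buys a chance of receiving $0.51$. Only one such piece fits, so after rationing each agent has utility $1.03/n$. A lottery over halves would give her $2/n$.

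Prices must therefore depend on how the goods are cut. The cuttings and prices must in turn depend on the reports, while being insensitive to any single one.

### 5.2 Corrected attempt: A menu-based approach

Fix $\epsilon\in(0,1/2]$. Put $\gamma=\epsilon^2/100$, and use $\eta=\gamma^3$ in Section 3. Fix a finite grid $Q\ni0$, and let $\Omega$ be the finite set of cuttings with sizes in $Q$. Set
$$W=\gamma^{-2},\qquad \kappa=\frac{\gamma}{DK^2},\qquad B=W(1+2\ell DK).$$
Call a quantity *moderate* if it is bounded by a fixed polynomial in $m$, $1/\epsilon$, $\log n$ and $\log(2|Q|)$. The quantities $K,D,W,B$ and $1/\kappa$ are moderate.

**Menus.** An *offer* $\sigma=(\omega,p)$ consists of a cutting $\omega\in\Omega$ and prices $p\in[0,2\ell W]^D$. For an order $y\in Y_\omega$, define
$$c_\sigma(y)=p\cdot y+\kappa\|y\|_2^2,\qquad v_{i\omega}(y)=\gamma+a_{i\omega}\cdot y .$$
The term $\gamma$ will be supplied by the default lottery. By (2), $0\le w\,v_{i\omega}(y)\le B$ whenever $0\le w\le W$.

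A *menu* $\pi$ is a finitely supported distribution over offers. A *plan* chooses an order $y_\sigma$ for each offer, with expected cost $c=\mathbb E_\pi c_\sigma(y_\sigma)<1$. No money changes hands. Instead, the agent keeps her allocation with probability $(1-c)^\gamma$. Accordingly, the *worth* of the plan to agent $i$ is
$$(1-c)^\gamma\;\mathbb E_\pi v_{i\omega}(y_\sigma).$$

For $w\ge0$, let $y_{i\sigma}(w)$ be the unique maximizer of $w\,v_{i\omega}(y)-c_\sigma(y)$ on $Y_\omega$. Completing the square shows that it is a Euclidean projection:
$$y_{i\sigma}(w)=\operatorname{Proj}_{Y_\omega}\Big(\frac{w\,a_{i\omega}-p}{2\kappa}\Big). \tag{8}$$
Define
$$g_{i\pi}(w)=\mathbb E_\pi\big[c_\sigma(y_{i\sigma}(w))+\gamma w\,v_{i\omega}(y_{i\sigma}(w))\big].$$

**Lemma 4.** *The function $g_{i\pi}(w)-\gamma^2w$ is non-decreasing, and $g_{i\pi}(w)=1$ has a unique solution $w_i$, which lies in $(0,W]$. The orders $y_{i\sigma}=y_{i\sigma}(w_i)$ form a plan of maximum worth to agent $i$. Its expected cost $c_i$ and expected value $V_i=\mathbb E_\pi v_{i\omega}(y_{i\sigma})$ satisfy*
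$$\tfrac12\le w_iV_i\le\tfrac1\gamma,\qquad 1-c_i\ge\tfrac\gamma2. \tag{9}$$

*Proof.* Comparing the optimality inequalities at two weights shows that both the value and the cost of $y_{i\sigma}(w)$ are non-decreasing in $w$. The value is at least $\gamma$, which gives the first assertion. The second follows because $g_{i\pi}$ is continuous and $g_{i\pi}(0)=0$.

We have $\gamma w_iV_i=1-c_i$. Comparison with the zero order gives $0\le c_i\le w_iV_i$. Together these imply (9).

Take another plan, with cost $c'$ and value $V'$, and let $r=(1-c')/(1-c_i)$. Since $w_iV'-c'\le w_iV_i-c_i$, we have $V'/V_i\le1+\gamma(1-r)$. The ratio of its worth to that of $(y_{i\sigma})$ is therefore at most
$$r^\gamma\big(1+\gamma(1-r)\big)\le e^{\gamma(r-1)}e^{\gamma(1-r)}=1.\qquad∎$$

We call $w_i$ the *weight* of agent $i$. Her weight and plan depend only on the menu and her own valuation.

**The defect of a menu.** For $S\subseteq\mathcal N$, let $\Delta_S(\pi)$ be the larger of the *overload*
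$$\max_{\sigma\in\operatorname{supp}\pi,\ d}\ \frac1n\sum_{i\in S}y_{i\sigma d}-1$$
and the *welfare gap*
$$\max_{\omega\in\Omega,\ (y_i')_{i\in S}\text{ fitting}}\ \frac1n\sum_{i\in S}w_i\big(v_{i\omega}(y_i')-V_i\big).$$
This *defect* depends only on the reports in $S$. Fitting orders still fit after an order is removed or a zero order is added, and $K\le B$. Hence
$$|\Delta_S(\pi)-\Delta_{S\setminus\{i\}}(\pi)|\le B/n. \tag{10}$$

If $\Delta_{\mathcal N}(\pi)\le3\gamma$, define the lottery $L^\pi$ as follows.

1. With probability $\gamma/(1+4\gamma)$, run $L^0$. Otherwise, draw $\sigma\sim\pi$ and realize the fitting orders $y_{i\sigma}/(1+3\gamma)$.
2. Independently, let each agent $i$ keep her allocation with probability $(1-c_i)^\gamma$, and discard it otherwise.

Since $L^0$ treats the agents symmetrically and $u_i(L^0)=1$,
$$u_i(L^\pi_j)=\frac{\text{worth to }i\text{ of the plan of }j}{1+4\gamma}. \tag{11}$$

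**Lemma 5.** *If $\Delta_{\mathcal N}(\pi)\le3\gamma$, then $L^\pi$ is EF. If also $Q$ is adequate, then $L^\pi$ is $\epsilon$-Pareto optimal, even after the allocations of any set of at most $\eta n$ agents are discarded.*

*Proof.* Envy-freeness follows from (11) and Lemma 4.

Suppose that $L'$ improves every agent by a factor $1+\epsilon$. By (9) and (11), all but at most $\eta n$ agents have $u_i(L')\ge\alpha V_i$, where
$$\alpha=\frac{(1+\epsilon)(\gamma/2)^\gamma}{1+4\gamma}.$$
Apply Lemma 1 to $L'$ and round the sizes down to $Q$. This gives a random $\omega\in\Omega$ with fitting orders $(y_i')$. At most $\eta n$ further agents are excluded, and the others lose at most $2\eta n$ in total.

Let $Z=\frac1n\sum_iw_iV_i$, so $Z\ge1/2$. Using the bound on the welfare gap, then $w_iV_i\le1/\gamma$ and $w_i\le W$, we get
$$Z+3\gamma\ \ge\ \frac1n\sum_iw_i\,\mathbb E\,v_{i\omega}(y_i')\ \ge\ \alpha\Big(Z-\frac{2\eta}\gamma\Big)-2W\eta\ =\ \alpha(Z-2\gamma^2)-2\gamma .$$
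Thus $\alpha\le(1+10\gamma)/(1-4\gamma^2)$. Taking logarithms,
$$\ln(1+\epsilon)\le\gamma\ln(2/\gamma)+15\gamma\le\sqrt{2\gamma}+15\gamma<0.3\,\epsilon,$$
which is false for $\epsilon\le1/2$. ∎

Next we show that a menu of small defect can always be found in a list that is fixed in advance and is not too long.

**Lemma 6.** *There is a finite list $\Pi$ of menus, depending only on $n,m,\epsilon$ and $Q$, such that $\ln|\Pi|$ is moderate and every profile has some $\pi\in\Pi$ with $\Delta_{\mathcal N}(\pi)\le2\gamma$.*

*Proof.* We first find a menu of defect at most $\gamma$, and then sparsify it.

*A fixed point.* Take a distribution $z$ on $\Omega$ and a price vector $p_\omega$ for each $\omega\in\Omega$. They define a menu, which gives probability $z_\omega$ to the offer $(\omega,p_\omega)$. By (8) and the first assertion of Lemma 4, the weights $w_i$ are continuous in $(z,p)$. For $q\in[0,2\ell W]^D$, put
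$$\Phi_\omega(q)=\|q\|_1+\frac1n\sum_i\max_{y\in Y_\omega}\big[w_iv_{i\omega}(y)-c_{(\omega,q)}(y)\big].$$
This function is convex in $q$. Because the maximizers are unique, its partial derivative in $q_d$ is $1-\frac1n\sum_iy_{i,(\omega,q),d}(w_i)$.

Map $(z,p)$ to the set of all $(z',p')$ such that each $p'_\omega$ minimizes $\Phi_\omega$, and $z'$ is supported on the cuttings that maximize $\Phi_\omega(p_\omega)$. This correspondence acts on a compact convex set, has non-empty convex values, and has a closed graph. By Kakutani's theorem [18], it has a fixed point $(z,p)$. Let $\pi^*$ be its menu.

At price $2\ell W$ nobody orders from a lot, by (2). The partial derivative there is $1$, so no price at the fixed point equals $2\ell W$. The first-order conditions now show that the total order for each lot is at most $n$, with equality if its price is positive. Hence the overload is at most $0$, and for $\sigma=(\omega,p_\omega)$,
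$$\Phi_\omega(p_\omega)=\frac1n\sum_i\big[w_iv_{i\omega}(y_{i\sigma})-\kappa\|y_{i\sigma}\|_2^2\big].$$

Let $(y_i')$ be fitting orders for any $\omega'\in\Omega$, and let $z_\omega>0$. Since $\kappa\|y_i'\|_2^2\le\gamma$,
$$\frac1n\sum_iw_iv_{i\omega'}(y_i')\le\Phi_{\omega'}(p_{\omega'})+\gamma\le\Phi_\omega(p_\omega)+\gamma\le\frac1n\sum_iw_iv_{i\omega}(y_{i\sigma})+\gamma .$$
Averaging over $\omega\sim z$ shows that the welfare gap is at most $\gamma$.

*Sparsification.* For $\zeta\in(0,1)$, draw $T=\lceil(B/\zeta)^2\ln(4n)\rceil$ independent offers from $\pi^*$. The $2n$ random variables $c_\sigma(y_{i\sigma})$ and $w_iv_{i\omega}(y_{i\sigma})$ lie in $[0,B]$. By Hoeffding's inequality and a union bound, some sample has all $2n$ empirical means within $\zeta$ of their expectations. Round its prices down to multiples of $\zeta$, and let $\pi$ be uniform on the resulting $T$ offers.

Projections are non-expansive. So by (8), an order, its cost and its weighted value are Lipschitz functions of $(w,p)$, for $w\in[0,W]$, with moderate constants. Hence $|g_{i\pi}(w_i)-1|\le M\zeta$ at the old weights, for a moderate $M$. By Lemma 4, each weight moves by at most $M\zeta/\gamma^2$ when $\pi^*$ is replaced by $\pi$.

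It follows that each order at a sampled offer, each product $w_iV_i$, and each term $w_iv_{i\omega}(y')$ moves by a moderate multiple of $\zeta$. Thus $\Delta_{\mathcal N}(\pi)\le\gamma+M'\zeta$, where $M'\ge1$ is moderate and independent of $\zeta$, $T$ and the profile.

Choose $\zeta=\gamma/M'$, so that $T$ is moderate. Let $\Pi$ list the uniform menus on all $T$-tuples of offers whose prices are multiples of $\zeta$. Then
$$\ln|\Pi|\le TD\ln\big((n+1)\,|Q|\,(1+2\ell W/\zeta)\big),$$
which is moderate. ∎

**The mechanisms.** Let $\Lambda=\ln(|\Pi|/\gamma)$. The seed consists of independent exponential variables $E_\pi$ of mean $1$, one for each entry of $\Pi$. For $S\subseteq\mathcal N$, the *score* of $\pi$ is
$$\Delta_S(\pi)-\frac\gamma\Lambda\min\{E_\pi,\Lambda\}.$$
The *winner* $\pi_S$ is the entry of lowest score, with ties broken in a fixed order. The *margin* of $S$ is the difference between the two lowest scores. The noise term lies in $[0,\gamma]$, so Lemma 6 gives $\Delta_{\mathcal N}(\pi_{\mathcal N})\le3\gamma$ for every seed and every profile.

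- Mechanism $\mathsf E$ outputs $L^{\pi_{\mathcal N}}$.
- Mechanism $\mathsf T$ outputs the same lottery, but discards the allocation of each agent $i$ for whom the margin of $\mathcal N\setminus\{i\}$ is at most $2B/n$.

**Theorem 7.** *There is an absolute constant $c$ with the following property. Let $C\ge2$, $\epsilon\in(0,1/2]$ and $n\ge(m\log_2C/\epsilon)^c$. For $C$-Lipschitz valuations that are additive across goods, mechanisms $\mathsf E$ and $\mathsf T$ ask $\mathrm{poly}(n,m,C,1/\epsilon)$ non-adaptive value queries and satisfy the following.*

1. *For every seed and every profile, the output of $\mathsf E$ is EF and $\epsilon$-Pareto optimal among all lotteries.*
2. *For every seed, $\mathsf T$ is truthful.*
3. *For every profile, with probability at least $1-\epsilon$ over the seed, $\mathsf T$ and $\mathsf E$ output the same lottery, and no joint misreport to $\mathsf E$ by at most $\sqrt n$ agents benefits any of them.*

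*Proof.* Let $Q$ be the adequate grid from Section 3. The mechanisms need only the values of each $f_{ik}$ on $Q$ and at the points $2^{-j}$ used by $L^0$. We have $\log|Q|=O(\log(mCn/\epsilon))$. So for $c$ large enough, $n$ exceeds the moderate quantities $K$ and $(4B\Lambda/\gamma^2)^2$. Part 1 is then Lemma 5.

For part 2, fix the seed and the reports of all agents but $i$. If the margin of $\mathcal N\setminus\{i\}$ is at most $2B/n$, she receives nothing whatever she reports. Otherwise, (10) gives $\pi_{\mathcal N}=\pi_{\mathcal N\setminus\{i\}}$ whatever she reports. Her report then only selects a plan from a fixed menu. By (11) and Lemma 4, the truth selects a best one.

For part 3, we claim that for every $\tau>0$,
$$\Pr[\text{the margin of }\mathcal N\text{ is at most }\tau]\le\gamma+\tau\Lambda/\gamma. \tag{12}$$
Some $E_\pi$ exceeds $\Lambda$ with probability at most $|\Pi|e^{-\Lambda}=\gamma$, so consider the scores without truncation. Condition on all variables but $E_\pi$. For some real $t$, entry $\pi$ wins strictly exactly when $E_\pi>t$, and it wins by more than $\tau$ exactly when $E_\pi>t+\tau\Lambda/\gamma$. The probability of the second event is at least $e^{-\tau\Lambda/\gamma}$ times that of the first. Ties have probability zero, so summing over $\pi$ proves (12).

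Take $\tau=4B/\sqrt n$. With probability at least $1-2\gamma\ge1-\epsilon$, the margin of $\mathcal N$ exceeds $\tau$. On this event, (10) shows that every $\mathcal N\setminus\{i\}$ has margin above $2B/n$, so $\mathsf T$ discards nothing. Moreover, changing at most $\sqrt n$ reports changes each score by at most $2B/\sqrt n$, so the winner stays the same. Every deviator then receives a plan from the menu on which she already had a best plan. ∎

## 6 Additional Observations and Future Work

Caragiannis et al. [6] ask what can be achieved without their Lipschitz assumption. We used it only to choose an adequate grid. A small random set of agents can supply the grid instead, which covers discontinuous valuations such as hard thresholds.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1/2]$ and $n\ge(m/\epsilon)^c$. For arbitrary non-decreasing, right-continuous valuations that are additive across goods, there are seeded mechanisms $\mathsf E'$ and $\mathsf T'$ that ask polynomially many value and cut queries. Their seed designates a set $R$ of at most $\mathrm{poly}(m,1/\epsilon,\log n)$ agents, and they satisfy the following.*

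1. *For every seed, $\mathsf E'$ is EF and $\mathsf T'$ is truthful.*
2. *For every profile, with probability at least $1-\epsilon$, both outputs are $\epsilon$-Pareto optimal, no agent outside $R$ can gain by misreporting to $\mathsf E'$, and no agent outside $R$ envies anyone under $\mathsf T'$.*

*Proof.* Let $\xi=\eta/(3\ell DK)$. The *marks* of agent $i$ are the points $\min\{x:f_{ik}(x)\ge j\xi\}$, over all goods $k$ and integers $1\le j\le f_{ik}(1)/\xi$. They can be found by cut queries. By (1), there are at most $J=\lceil\ell n^2/\xi\rceil$ marks in total.

Form $R$ by drawing $\lceil\xi^{-1}\ln((J+1)^2/\gamma)\rceil$ agents uniformly and independently. For $c$ large enough, $|R|\le\eta n$. Let $Q$ consist of $0$ and the marks of the agents in $R$.

Call an interval *crowded* if more than $\xi n$ agents have a mark in it. Intervals cut out at most $(J+1)^2$ different sets of marks. By a union bound, with probability at least $1-\gamma$ every crowded interval meets $Q$.

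We show that $Q$ is adequate on this event. If a lot size $s$ rounds down to $s'$, then $(s',s]$ misses $Q$, so it is not crowded. An agent with no mark there has $f_{ik}(s)-f_{ik}(s')<\xi$, and loses at most $K\xi$ on this lot. Each of the at most $\xi n$ other agents loses at most $2\ell K$, by (2). Over all lots, the loss is at most $3\ell DK\xi n=\eta n$.

Let $\mathsf E'$ run $\mathsf E$ on this grid. Let $\mathsf T'$ run $\mathsf T$ on this grid and also discard the allocations of $R$. The noise comes from an i.i.d. sequence, independent of $R$, attached to the entries of $\Pi$ in a fixed order. Since $|Q|\le J+1$, the required lower bounds on $n$ hold without reference to $C$.

Agents in $R$ receive nothing under $\mathsf T'$, and the other agents cannot affect $Q$. The proof of Theorem 7 therefore gives the incentive and envy claims. Lemma 5 gives efficiency, including after $R$ is discarded. The total failure probability is at most $3\gamma\le\epsilon$. ∎

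Our positive results have three limitations. First, the winner is found by exhaustive search over $\Pi$, whose length is quasi-polynomial in $n$ for fixed $m$, $\epsilon$ and $C$. Second, we have not optimized the exponent $c$, and it is large. Third, efficiency is guaranteed for the lottery selected by the seed. A mixture of efficient lotteries need not be efficient, and we make no efficiency claim about the mixture over seeds.

On the negative side, we have not optimized the constant $10^{-4}$. What is the best Pareto approximation that an exactly truthful and EF mechanism can achieve for one good? The proof of Theorem 3 uses only (3), (4) and boundedness. It therefore applies equally to random assignment and to auctions with payments, where it may give further lower bounds.

## 7 Conclusion

When valuations are additive across a few homogeneous goods, a large population can be served from a common menu even if every agent wants a large piece. For Lipschitz valuations, this yields truthfulness, exact envy-freeness and near-efficiency among all lotteries, provided that one of the first two may fail with small probability. If neither may fail, a constant loss remains at every large population size, already for one good.

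The main remaining assumption is additivity. Lemma 1 relies on the fact that the pieces of a single good are totally ordered by size, while bundles of complementary goods can be pairwise incomparable. Whether Theorem 7 extends to two such goods remains open.
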